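\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ep}{\epsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Utility of the K-Norm Gradient Mechanism\\ for Nonsmooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much noise the \emph{K-Norm Gradient} mechanism (KNG) adds to a convex $m$-estimator. The original utility theorem assumes that the observed objective is twice differentiable and strongly convex. We allow any convex loss whose gradient has bounded sensitivity, and ask for smoothness and curvature only of the expected loss near its minimizer. For $\ep\le1$ we prove that, with probability $1-4e^{-t}$, the noise is $O(\Delta(d\log\kappa+t)/(\alpha n\ep))$. Here $\Delta$ is the sensitivity, $\alpha$ the population curvature, and $\kappa$ a condition number. The bound holds in finite samples, has no factor $\log n$, and is sharp up to a universal constant. We then show that the noise has a $K$-norm limit whenever $\ep\to0$ and $n\ep\to\infty$, and also at fixed $\ep$ for a class of losses that includes the geometric median. For quantile regression at fixed $\ep$ the $K$-norm limit is false. We identify the law that replaces it, which is driven by a Poisson process and has heavier tails.
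\end{abstract}

\section{Introduction}\label{s:intro}

Many statistical summaries are defined by minimizing an empirical risk. When such a summary is released under \emph{Differential Privacy} (DP) \citep{Dwork2006}, one would like the added noise to be small relative to the sampling error, which is usually $O_p(n^{-1/2})$. The exponential mechanism \citep{McSherry2007}, run on the risk itself, typically misses this goal \citep{Awan2019}. Objective perturbation \citep{Chaudhuri2011,Kifer2012} can be more accurate, but its privacy proof uses second derivatives of the loss.

\citet{Reimherr2019} proposed the \emph{K-Norm Gradient} mechanism, or KNG, which draws $\tilde\theta$ from a density proportional to
\[
\exp\left\{-\frac{\ep}{2\Delta}\|\nabla\ell_n(\theta;D)\|_K\right\}.
\]
Its privacy guarantee needs neither second derivatives nor convexity. Their main result, Theorem 3.2, shows that $n(\tilde\theta-\hat\theta)$ converges to a $K$-norm distribution \citep{Hardt2010}, where $\hat\theta$ minimizes $\ell_n$. That result does require a twice differentiable, strongly convex $\ell_n$, so it excludes the problems for which KNG is most attractive. On the evidence of a simulation, they suggested that the noise remains $o_p(n^{-1/2})$ for quantile regression and that their assumptions could be weakened.

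Later work has approached this question from several sides. \citet{Tran2024} run KNG on a smoothed quantile loss and prove convergence to the non-private estimate. \citet{Asi2020} show that the inverse sensitivity mechanism is instance optimal up to a factor $O(\log n)$ for general statistics, and up to a constant for many real-valued ones. Their general bounds are expressed through the modulus of continuity of the statistic at the observed data, which must then be controlled separately. Most recently, \citet{Chen2026} obtain a Gaussian limit at scale $1/(n\ep)$ for an exponential mechanism satisfying Gaussian DP. They assume twice differentiable losses and a strongly convex empirical risk, and their rates are slower under convexity alone. We know of no earlier pure DP result giving noise of order $1/(n\ep)$ for general nonsmooth convex losses.

In this paper we prove such a result for KNG as originally defined, with no smoothing or regularization. All smoothness and curvature assumptions are moved from the empirical risk to its expectation. We obtain a finite sample bound with the correct dependence on sample size, privacy budget, dimension, condition number, and failure probability, and we extend the $K$-norm limit to this setting. For quantile regression we confirm the suggestion of \citet{Reimherr2019}, with the stronger rate $O_p(n^{-1})$, but show that their limit law does not carry over.

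The difficulty is that KNG depends on $\ell_n$ in a window of width $1/n$ around a random point. A nonsmooth risk is not well curved in all such windows. For the median, there are flat pieces of the gradient with length of order $\log n/n$ within $n^{-1/2}$ of the truth. We therefore show that the minimizer rarely lands in a bad window, by integrating over $\theta$ the probability that the window at $\theta$ is bad \emph{and} the gradient at $\theta$ is small. This is in the spirit of the Kac--Rice formula, and of the density formula for regression quantiles of \citet{Koenker1978}, which \citet{Portnoy2012} combined with a local limit theorem. A general convex loss has no such formula, and its gradient may have a singular covariance that changes with $\theta$. We deal with this using a concentration function inequality in the style of \citet{Esseen1966}, together with a second moment argument for an auxiliary Gaussian field.

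Section \ref{s:DP} reviews DP and KNG. Section \ref{s:main} states the finite sample bound, its sharpness, and the $K$-norm limit. Section \ref{s:ex} treats means, robust regression, medians, and quantile regression. Section \ref{s:con} discusses what remains open, and the proofs follow the references.

\section{Differential Privacy Background}\label{s:DP}

A database is a list $D=(X_1,\dots,X_n)$ of records, and two databases are \emph{adjacent} when they differ in one record. A mechanism assigns to each $D$ a probability measure $P_D$ on an output space $\Theta$.

\begin{defn}[Differential Privacy: \citealp{Dwork2006}]
A mechanism is $\ep$-DP if $P_D(A)\le e^\ep P_{D'}(A)$ for every measurable $A$ and every adjacent pair $D,D'$.
\end{defn}

Throughout, $\Theta\subset\RR^d$ is convex, $\nu$ is a probability measure on $\Theta$ with Lebesgue density $p_\nu$, and $\ell_n(\theta)=\sum_{i=1}^n\ell(\theta;X_i)$. The loss is jointly measurable and may depend on $n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_K$ for an arbitrary norm.

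\begin{prop}[KNG: \citealp{Reimherr2019}]\label{p:kng}
Suppose that $\ell(\cdot\,;x)$ is differentiable almost everywhere and that
\begin{equation}\label{e:sens}
\|\nabla\ell(\theta;x)-\nabla\ell(\theta;x')\|_K\le\Delta\quad\text{for all $x,x'$ and almost all $\theta$.}
\end{equation}
Then drawing $\tilde\theta$ from the $\nu$-density proportional to $\exp\{-\frac{\ep}{2\Delta}\|\nabla\ell_n(\theta)\|_K\}$ is $\ep$-DP.
\end{prop}

Multiplying the norm and $\Delta$ by the same number does not change the mechanism. We may thus assume that $|v|\le\|v\|_K\le\gamma|v|$ for some $\gamma\ge1$. The base measure is taken to be finite because, for a Lipschitz loss, the KNG weight is bounded away from zero.

\section{KNG for Nonsmooth Losses}\label{s:main}

We work under three assumptions. The records need not be identically distributed, so fixed designs are allowed.
\begin{enumerate}
\item[(A1)] The records are independent, $\ell(\cdot\,;x)$ is convex for every $x$, and \eqref{e:sens} holds.
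\item[(A2)] There is a closed ball $B$ in the interior of $\Theta$, with center $\theta^*$ and radius $r$, on which $L(\theta)=n^{-1}\EE[\ell_n(\theta)-\ell_n(\theta^*)]$ is differentiable and $\alpha$-strongly convex, with $\beta$-Lipschitz gradient. Moreover $\nabla L(\theta^*)=0$.
\item[(A3)] $0<\sup_Bp_\nu\le2\inf_Bp_\nu$.
\end{enumerate}
The constants in (A2) refer to the Euclidean norm. If $p_\nu$ is positive and continuous at $\theta^*$, then (A3) holds for small $r$. Nothing is assumed about the Hessian of $\ell_n$, which may vanish almost everywhere, or about the rank of $\Cov(\nabla\ell_n)$. Set
\[
\ep_0=\min\{\ep,1\},\qquad h=\frac{\Delta}{\alpha n\ep_0},\qquad\kappa=\frac{2\gamma\beta}{\alpha}.
\]

\begin{thm}[Finite Sample Utility of KNG]\label{t:main}
There is a universal constant $C$ with the following property. Assume (A1)--(A3), let $t\ge1$, and put $T=d\log\kappa+t$. Suppose that
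\begin{equation}\label{e:n}
r\ge C\left\{\frac\Delta\alpha\sqrt{\frac tn}+h\Big(T+\log\frac1{\nu(B)}\Big)\right\}.
\end{equation}
Then, with probability at least $1-4e^{-t}$ over the data and the mechanism, $\ell_n$ has a minimizer and every minimizer $\hat\theta$ satisfies
\[
|\tilde\theta-\hat\theta|\le C\,\frac{\Delta\,(d\log\kappa+t)}{\alpha n\ep_0}.
\]
\end{thm}

Condition \eqref{e:n} is a lower bound on the sample size, and it is the only place where the size of $\Theta$ enters. In a fixed problem, the theorem gives $\sqrt n(\tilde\theta-\hat\theta)\to0$ in probability as soon as $\ep\sqrt n\to\infty$. KNG then inherits any $\sqrt n$-limit law of the non-private estimator.

The terms $d$ and $t$ are already needed for the mean (subsection \ref{s:mean}). The factor $\log\kappa$ is needed as well.

\begin{prop}[Sharpness]\label{p:sharp}
There are universal constants $c,\kappa_0>0$ such that the following holds. Let $d$ be even, $\ep\le1$, $\kappa\ge\kappa_0$, and let $n$ and $\Delta$ be arbitrary. There is a problem satisfying (A1)--(A3) with the Euclidean norm, $\nu(B)=1$, and $r$ as large as desired, for which
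\[
\PP\big(|\tilde\theta-\hat\theta|\ge c\,h\,d\log\kappa\big)\ge1/2.
\]
If the smoothness of $L$ is dropped from (A2), then $\tilde\theta-\hat\theta$ need not tend to zero in probability, even for a fixed strongly convex loss and fixed $\ep$.
\end{prop}

\subsection{Asymptotic Properties}

Now let $n\to\infty$ with $d,K,\Delta,\alpha,\beta,r,\Theta$ and $\nu$ fixed. The risk $L=L_n$ and its minimizer $\theta^*=\theta_n^*$ may vary with $n$, and $\hat\theta$ is any measurable minimizer of $\ell_n$. Convergence of the empirical Hessian is replaced by a condition on the population.
\begin{enumerate}
\item[(A4)] $\theta^*_n\to\theta_0$, the density $p_\nu$ is continuous at $\theta_0$, and there is a positive definite $H$ such that
\[
\nabla L_n(\theta_n)-\nabla L_n(\theta_n')=H(\theta_n-\theta_n')+o(|\theta_n-\theta_n'|)\quad\text{whenever }\theta_n,\theta_n'\to\theta_0.
\]
\end{enumerate}
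For a fixed loss and iid records, the conditions on $L$ in (A2) and (A4) hold if $L$ has a continuous, positive definite Hessian near an interior minimizer.

\begin{thm}[$K$-Norm Limit]\label{t:limit}
Assume (A1)--(A4) and one of the following.
\begin{enumerate}
\item[(a)] $\ep=\ep_n\to0$ and $n\ep_n\to\infty$.
\item[(b)] $\ep$ is fixed, and $\Cov\{\nabla\ell_n(\theta_n+v/n)-\nabla\ell_n(\theta_n)\}\to0$ for all $v\in\RR^d$ and all deterministic $\theta_n\to\theta_0$.
\end{enumerate}
Then the conditional law of $n\ep(\tilde\theta-\hat\theta)$ given the data converges in total variation, in probability, to the law with density proportional to $\exp\{-\|Hv\|_K/(2\Delta)\}$.
\end{thm}

In case (a) there is no further condition on the loss, and $\ep_n$ may decrease arbitrarily slowly. At fixed $\ep$, the covariance in (b) is always bounded (Lemma \ref{l:inc}). The condition asks only that it vanish, and it is checked at deterministic points. Theorem \ref{t:qr} shows that it cannot be omitted.

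\begin{remark}
A deterministic sequence of objectives is the case $\ell(\theta;x)=\ell_n(\theta)/n$, where (b) is trivial. We then recover Theorem 3.2 of \citet{Reimherr2019}, with their Hessian convergence read in the locally uniform sense of (A4); their Taylor expansion also needs some uniformity. They further allow a variable $\Delta(\theta)$ and an infinite $\nu$. If $\Delta(\theta)$ is continuous and lies between two positive constants, our proofs apply with $\Delta=\sup\Delta(\theta)$. The constant $C$ then depends on the ratio of the two constants, and $\Delta(\theta_0)$ appears in the limit. An infinite $\nu$ with bounded density affects only the second term of \eqref{e:tail}, and the corresponding mass tends to zero under their assumption $|\nabla\ell_n(\theta)|\ge\alpha n|\theta-\hat\theta|$, which is implied by global strong convexity.
\end{remark}

\section{Examples}\label{s:ex}

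In this section the records are iid, $\theta^*$ is interior to $\Theta$, and $p_\nu$ is positive and continuous at $\theta^*$.

\subsection{Mean Estimation}\label{s:mean}

Take $\ell(\theta;x)=|x-\theta|^2/2$ with $|x|\le\Delta/2$, the Euclidean norm, and $\ep\le1$. Let $\nu$ be uniform on a ball centered at the origin. As the ball grows, the law of $|\tilde\theta-\hat\theta|/(2h)$ tends to the Gamma law with shape $d$, whose upper $e^{-t}$ quantile has order $d+t$. Here $\kappa=2$, so Theorem \ref{t:main} is attained. In other words, a well conditioned nonsmooth problem receives no more noise than a mean, up to a universal factor.

\subsection{Robust Regression}

Suppose that (A1)--(A4) hold and that the maps $\theta\mapsto\nabla\ell(\theta;x)$ share a modulus of continuity near $\theta^*$. In the proof of Lemma \ref{l:inc}, the bound $2\ep_0$ on the range of each increment can then be replaced by $o(1)$ for steps of size $O(1/n)$. This gives (b). With bounded covariates, the continuity condition covers Huber regression. With bounded responses and parameters as well, it covers expectile regression and the losses $|y-x^\top\theta|^q$ for $1<q<2$.

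\subsection{Median Estimation}

Let $\ell(\theta;x)=|\theta-x|$ with $d\ge2$, and suppose that $X_1$ has a bounded density. We use the Euclidean norm and $\Delta=2$. The risk has the continuous, positive definite Hessian $\EE[(I-uu^\top)/|\theta-X_1|]$, where $u=(\theta-X_1)/|\theta-X_1|$. Also,
\[
|\nabla\ell(\theta+v;x)-\nabla\ell(\theta;x)|^2\le4\min\Big\{1,\frac{|v|^2}{|\theta-x|^2}\Big\}\le\frac{4|v|^{3/2}}{|\theta-x|^{3/2}}.
\]
Since $\sup_\theta\EE|\theta-X_1|^{-3/2}<\infty$, the covariance in (b) is $O(n^{-1/2})$. Thus the geometric median has $K$-norm noise of order $1/n$. This rate was asserted by \citet{Reimherr2019}, but their theorem does not cover the loss on $\RR^d$, where it is not strongly convex.

\subsection{Quantile Regression}\label{s:qr}

Let the records be pairs $(x_i,y_i)$ with $\|x_i\|_K\le C_X$. Fix $\tau\in(0,1)$ and let $\ell$ be the check loss, so that almost everywhere
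\[
\nabla\ell_n(\theta)=\sum_{i=1}^nx_i\big(\ind\{y_i\le x_i^\top\theta\}-\tau\big).
\]
We may take $\Delta=2\max\{\tau,1-\tau\}C_X$. Assume that $e=y-x^\top\theta^*$ satisfies $\PP(e\le0\mid x)=\tau$ and has a conditional density $p(u\mid x)$ which is uniformly bounded and continuous at $u=0$. Assume also that $H=\EE[p(0\mid x)xx^\top]$ is positive definite. The law $P_X$ of the covariates is otherwise arbitrary. We have
\[
\nabla L(\theta)-\nabla L(\theta')=\EE\Big[xx^\top\int_0^1p\big(x^\top\{s\theta+(1-s)\theta'-\theta^*\}\mid x\big)\,ds\Big](\theta-\theta'),
\]
so (A1)--(A4) hold for small $r$ by dominated convergence. Hence the noise is $O_p(n^{-1})$ at fixed $\ep$, and it has a $K$-norm limit in case (a).

At fixed $\ep$, individual residuals remain visible at the scale of the noise. Let $\Pi=\{(u_j,x_j)\}$ be a Poisson process on $\RR\times\RR^d$ with intensity $p(0\mid x)\,du\,P_X(dx)$. For $w\in\RR^d$ define the convex, piecewise linear function
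\begin{equation}\label{e:Phi}
\Phi_w(z)=w^\top z+\sum_j\int_0^{x_j^\top z}\big(\ind\{u_j\le s\}-\ind\{u_j\le0\}\big)\,ds .
\end{equation}
Let $\zeta_w$ be its lexicographically smallest minimizer, and break ties for $\hat\theta$ in the same way. With $\lambda=\ep/(2\Delta)$, let $q_w$ be the probability density
\[
q_w(v)\propto\exp\{-\lambda\|\nabla\Phi_w(\zeta_w+v)\|_K\}.
\]

The slope $w$ is spread uniformly over the values available to the gradient. To make this precise, let $\xi=x(\ind\{e\le0\}-\tau)$, fix a point $\xi_0$ in its support, and let $\Gamma$ be the closed subgroup of $\RR^d$ generated by differences of support points. Then $\Gamma$ contains the support of $x$, so it spans $\RR^d$, and $\nabla\ell_n\in n\xi_0+\Gamma$. Let $\mu_s$ be Haar measure translated to the coset $s+\Gamma$, scaled so that the mass of a large ball is asymptotic to its volume. For a ball $J$ centered at zero and a Borel set $\mathcal A\subset L^1(\RR^d)$, put
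\[
Q_s(\mathcal A)=\frac1{\det H\,\vol(J)}\int\PP(\zeta_w\in J,\ q_w\in\mathcal A)\,\mu_s(dw).
\]

\begin{thm}[Limit Law for Quantile Regression]\label{t:qr}
Fix $\ep>0$, and let $\hat q_n$ be the conditional density of $Z_n=n(\tilde\theta-\hat\theta)$ given the data.
\begin{enumerate}
\item[(i)] Each $Q_s$ is a probability measure that does not depend on $J$. For every bounded, $L^1$-Lipschitz function $\Psi$ on probability densities,
\[
\EE\Psi(\hat q_n)-\int\Psi\,dQ_{n\xi_0}\to0.
\]
\item[(ii)] There is $\eta>0$ such that $\liminf_n\PP(\|HZ_n\|_K>R)\ge e^{-(1-\eta)\lambda R}$ for all large $R$.
\end{enumerate}
\end{thm}

Under the $K$-norm density proportional to $e^{-\lambda\|Hv\|_K}$, the probability in (ii) is $O(R^{d-1}e^{-\lambda R})$. So no subsequence of $Z_n$ has that limit, for any $\ep$ and any design. If the design consists of an intercept and covariates with a joint density, then $\Gamma=\mathbb Z\times\RR^{d-1}$, and $Q_{n\xi_0}$ depends on $n$ only through the fractional part of $n\tau$. The case $d=1$ describes the private quantile algorithm of \citet{Smith2011}.

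\begin{remark}
The form \eqref{e:Phi} comes from the identity of \citet{Knight1998}. The appearance of a Poisson process at scale $1/n$ is classical for spacings of order statistics. For non-private regression quantiles, Knight has announced limits at this scale, based on the point process of small residuals, in the talks \emph{Regression quantile spacings} and \emph{Local influence in quantile regression}; see also \citet{Knight2008}. Theorem \ref{t:qr} supplies the law of the privacy noise, for arbitrary bounded iid designs.
\end{remark}

\section{Conclusions}\label{s:con}

For convex losses, the size of the noise added by KNG is controlled by the population risk alone. Kinks in the loss cost at most a constant factor over the worst smooth problem with the same parameters, although they can change the limit distribution when $\ep$ is fixed. Kinks in the population risk can destroy consistency.

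Several questions remain. We have shown that condition (b) cannot be omitted, but not that it is necessary for each individual loss. Our arguments use convexity throughout, so they say nothing about objectives with several local minima. Finally, all results concern exact draws from KNG, and we have not addressed the cost of sampling.

\begin{thebibliography}{99}\small
\bibitem[Asi and Duchi(2020)]{Asi2020} H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.
\bibitem[Awan et~al.(2019)]{Awan2019} J. Awan, A. Kenney, M. Reimherr, and A. Slavkovi\'c. Benefits and pitfalls of the exponential mechanism with applications to Hilbert spaces and functional PCA. \emph{ICML}, 2019.
\bibitem[B\'ar\'any and Grinberg(1981)]{Barany1981} I. B\'ar\'any and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra Appl.}, 41, 1981.
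\bibitem[Chaudhuri et~al.(2011)]{Chaudhuri2011} K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. \emph{J. Mach. Learn. Res.}, 12, 2011.
\bibitem[Chen et~al.(2026)]{Chen2026} Y.-W. Chen, Y. H. Cho, and J. Awan. Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389, 2026.
\bibitem[Dwork et~al.(2006)]{Dwork2006} C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Esseen(1966)]{Esseen1966} C.-G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete}, 5, 1966.
\bibitem[Hardt and Talwar(2010)]{Hardt2010} M. Hardt and K. Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem[Kifer et~al.(2012)]{Kifer2012} D. Kifer, A. Smith, and A. Thakurta. Private convex empirical risk minimization and high-dimensional regression. \emph{COLT}, 2012.
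\bibitem[Knight(1998)]{Knight1998} K. Knight. Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann. Statist.}, 26, 1998.
\bibitem[Knight(2008)]{Knight2008} K. Knight. Asymptotics of the regression quantile basic solution under misspecification. \emph{Appl. Math.}, 53, 2008.
\bibitem[Koenker and Bassett(1978)]{Koenker1978} R. Koenker and G. Bassett. Regression quantiles. \emph{Econometrica}, 46, 1978.
\bibitem[McSherry and Talwar(2007)]{McSherry2007} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[Portnoy(2012)]{Portnoy2012} S. Portnoy. Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.}, 40, 2012.
\bibitem[Ranga~Rao(1962)]{Rao1962} R. Ranga Rao. Relations between weak and uniform convergence of measures with applications. \emph{Ann. Math. Statist.}, 33, 1962.
\bibitem[Reimherr and Awan(2019)]{Reimherr2019} M. Reimherr and J. Awan. KNG: The K-norm gradient mechanism. \emph{NeurIPS}, 2019. arXiv:1905.09436.
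\bibitem[Smith(2011)]{Smith2011} A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. \emph{STOC}, 2011.
\bibitem[Stone(1965)]{Stone1965} C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem[Tran et~al.(2024)]{Tran2024} T. Tran, M. Reimherr, and A. Slavkovi\'c. Differentially private quantile regression. \emph{Privacy in Statistical Databases}, 2024.
\end{thebibliography}

\section{Proofs}\label{s:proofs}

In this section $C$ denotes universal constants that may change from line to line. Let $B_s$ be the closed Euclidean ball of radius $s$ about zero, and let $v_d=\vol(B_d)$. We use
\[
2^dd^{d/2}\le v_d\le C^dd^{d/2},\qquad\int_{\RR^d}e^{-c|y|}\,dy=c^{-d}d!\vol(B_1)\le c^{-d}v_d .
\]
The dual of $\|\cdot\|_K$ satisfies $|v|/\gamma\le\|v\|_*\le|v|$.

\subsection{Rescaling}

Put $\rho=r/h$, $b=\beta/\alpha$, $U=B_{\rho/4}$, and
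\[
f_i(z)=\frac{\ep_0}{\Delta h}\{\ell(\theta^*+hz;X_i)-\ell(\theta^*;X_i)\},\qquad f=\sum_if_i,\qquad G=\nabla f.
\]
By \eqref{e:n} we may assume $\rho\ge8d$. On $B_\rho$ the function $\EE f$ is $1$-strongly convex, and its gradient $m$ is $b$-Lipschitz with $m(0)=0$. The KNG weight is $e^{-a\|G(z)\|_K}$, where $a=\ep/(2\ep_0)\ge1/2$.

By \eqref{e:sens}, two realizations of $f_i$ differ by a function that is $\ep_0$-Lipschitz for $\|\cdot\|_*$ on the interior of the domain. At a fixed $z\in B_\rho$, the sum of the two opposite directional derivatives of $f_i$ along any coordinate is nonnegative. It has mean zero because $\EE f$ is differentiable. Hence each $f_i$ is almost surely differentiable at $z$, we have $\EE G(z)=m(z)$, and the support of $\nabla f_i(z)$ has Euclidean diameter at most $\ep_0$.

Define the remainders
\[
A_i(z,v)=f_i(z+v)-f_i(z)-\langle\nabla f_i(z),v\rangle,\qquad A=\sum_iA_i.
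\]
They are nonnegative and convex in $v$. When $z,z+v\in B_\rho$, each $A_i(z,v)$ takes values in an interval of length $2\|v\|_*$, and
\begin{equation}\label{e:mean}
|v|^2/2\le\EE A(z,v)\le b|v|^2/2.
\end{equation}
For $g\in\partial f_i(z+v)$, convexity gives
\begin{equation}\label{e:conv}
\langle g-\nabla f_i(z),y\rangle\le A_i(z,v+y)-A_i(z,v)\le A_i(z,v+y),
\end{equation}
and the same holds for $f$ and $A$.

\begin{lem}\label{l:inc}
For $z,z'\in U$ we have $\Cov\{G(z')-G(z)\}\preceq4\ep_0b|z'-z|I$.
\end{lem}
\begin{proof}
Let $v=z'-z$, $s=|v|$, $|u|=1$, and $\eta_i=\langle u,\nabla f_i(z')-\nabla f_i(z)\rangle$. By \eqref{e:conv}, $s|\eta_i|\le A_i(z,v+su)+A_i(z,v-su)$. So $\sum_i\EE|\eta_i|\le2bs$ by \eqref{e:mean}. The range of $\eta_i$ has length at most $2\ep_0$, and therefore $\Var\eta_i=\EE[(\eta_i-\EE\eta_i)\eta_i]\le2\ep_0\EE|\eta_i|$.
\end{proof}

\subsection{Integrating over Small Gradients}

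The next lemma is a version of the inequality of \citet{Esseen1966}, with the dependence on $d$ made explicit.

\begin{lem}\label{l:ball}
Let $\Xi$ be a sum of independent vectors in $\RR^d$ whose supports have diameter at most one, and let $V=\Cov\Xi$. For $0<c\le1$ and $y\in\RR^d$,
\[
\EE e^{-c|\Xi-y|}\le(C/c)^d\det(I+V/d)^{-1/2}.
\]
\end{lem}
\begin{proof}
Let $\xi$ be a summand and $\xi'$ an independent copy. For $|\omega|\le1$,
\[
|\EE e^{\mathrm i\langle\omega,\xi\rangle}|^2=\EE\cos\langle\omega,\xi-\xi'\rangle\le1-\tfrac12\Var\langle\omega,\xi\rangle .
\]
Thus $|\EE e^{\mathrm i\langle\omega,\Xi\rangle}|\le e^{-\omega^\top V\omega/4}\le e^{d/4}e^{-\omega^\top(dI+V)\omega/4}$. Now let $\omega$ have independent triangular coordinates on $[-d^{-1/2},d^{-1/2}]$. Its density is at most $d^{d/2}$. Its characteristic function is nonnegative, and is at least $2^{-d}$ on the centered cube of side $\sqrt d$. For any translate $Q$ of this cube, Fubini's theorem gives
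\[
\PP(\Xi\in Q)\le2^dd^{d/2}e^{d/4}\int e^{-\omega^\top(dI+V)\omega/4}\,d\omega\le C^d\det(I+V/d)^{-1/2}.
\]
Tile $\RR^d$ by such cubes. Each has diameter $d$, so $\sum_Q\sup_{x\in Q}e^{-c|x-y|}\le e^{cd}d^{-d/2}c^{-d}v_d\le(C/c)^d$.
\end{proof}

For $z\in U$ set
\[
V(z)=\Cov G(z),\qquad S(z)=(I+V(z)/d)^{1/2},\qquad\chi(z)=|S(z)^{-1}m(z)|.
\]
Call $Y=\sum_iY_i(X_i)$ a \emph{unit sum} if each term takes values in an interval of length one.

\begin{lem}\label{l:tilt}
For $z\in U$ and any unit sum $Y$,
\[
\EE e^{Y-|G(z)|/32}\le C^d\,\frac{e^{-\chi(z)/64}}{\det S(z)}\,(\EE e^{2Y})^{1/2}.
\]
\end{lem}
\begin{proof}
We drop the argument $z$. Take $u=S^{-2}m/\chi$, or $u=0$ if $\chi=0$. Then $|u|\le1$, $u^\top Vu\le d$, and $\langle u,m\rangle=\chi$. With $Y'=Y-\langle u,G-m\rangle/64$ we have
\[
Y-|G|/32\le Y'-|G|/64-\chi/64.
\]
Under the probability measure with density $e^{Y'}/\EE e^{Y'}$ the records are still independent, and each has density at least $e^{-2}$ relative to its original law. So the covariance of $G$ under this measure is at least $e^{-2}V$. Lemma \ref{l:ball} gives $\EE e^{Y'-|G|/64}\le C^d\EE e^{Y'}/\det S$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\EE e^{-\langle u,G-m\rangle/32}\le e^{u^\top Vu}\le e^d$. The Cauchy--Schwarz inequality now gives $\EE e^{Y'}\le e^{d/2}(\EE e^{2Y})^{1/2}$.
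\end{proof}

The weight in Lemma \ref{l:tilt} has total mass bounded independently of $n$ and $\rho$. This is the step that avoids a factor $\log n$.

\begin{lem}\label{l:mass}
For $0<c\le1$ we have $\displaystyle\int_U\frac{e^{-c\chi(z)}}{\det S(z)}\,dz\le(Cb/c^3)^dv_d$.
\end{lem}
\begin{proof}
Let $W$ be a centered Gaussian field on $U$ with the same covariance function as $G$. It is mean square continuous by Lemma \ref{l:inc}, so we may take it jointly measurable. Let $W_0\sim N(0,dI)$ be independent of $W$. For an integer $j\ge1$ define
\[
Z(z)=m(z)+j\{W(z)+W_0\},\qquad U_j=\{z\in U:\chi(z)\le jd\},
\]
and let $\mathcal V=\vol\{z\in U_j:|Z(z)|\le jd\}$. The covariance of $Z(z)$ is $j^2dS(z)^2$. For $z\in U_j$ and $|y|\le jd$,
\begin{equation}\label{e:mah}
\big|\{\Cov Z(z)\}^{-1/2}(y-m(z))\big|\le2\sqrt d .
\end{equation}
Integrating the Gaussian density over $B_{jd}$ gives $\PP(|Z(z)|\le jd)\ge C^{-d}/\det S(z)$. Therefore
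\begin{equation}\label{e:first}
\int_{U_j}\frac{dz}{\det S(z)}\le C^d\,\EE\mathcal V .
\end{equation}

Fix such $z$ and $y$, and let $z'=z+su\in U$ with $|u|=1$ and $s>0$. The variable $\eta=\langle u,W(z')-W(z)\rangle$ has variance at most $4bs$. Given $Z(z)=y$, it is Gaussian with variance at most $4bs$. By \eqref{e:mah}, its conditional mean is at most $4\sqrt{bds}$ in absolute value. Strong convexity gives $\langle u,m(z')-m(z)\rangle\ge s$, so $|Z(z')|\le jd$ forces $j\eta\le2jd-s$. If $s\ge256j^2bd$, this places $\eta$ at least $s/(2j)$ below its conditional mean. The Gaussian tail bound yields
\[
\PP\big(|Z(z')|\le jd\mid Z(z)=y\big)\le\exp\{8d-s/(32j^2b)\},
\]
and the same inequality is trivial for smaller $s$.

Integrating over $z'$, $y$ and $z$ gives $\EE\mathcal V^2\le(Cj^2b)^dv_d\,\EE\mathcal V$. Since $(\EE\mathcal V)^2\le\EE\mathcal V^2$ and $\mathcal V$ is bounded, it follows that $\EE\mathcal V\le(Cj^2b)^dv_d$. By \eqref{e:first}, the integral in the lemma is at most
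\[
(Cb)^dv_d\sum_{j\ge1}\big(j^2e^{-c(j-1)}\big)^d\le(Cb/c^3)^dv_d.\qedhere
\]
\end{proof}

\subsection{The Objective near Its Minimizer}

Let $\delta=d/(\gamma^2b)$, so that $d/\kappa^2\le\delta\le d$. Let $\mathcal E$ be the event that the set of minimizers of $f$ is nonempty and contained in $B_{\rho/8}$. On $\mathcal E$, let $\hat z$ be a measurable minimizer and draw $z^\circ$ uniformly from $\hat z+B_\delta\subset U$. For any nonnegative or bounded measurable function $F$ of $z$ and the data,
\begin{equation}\label{e:anchor}
\EE[F(z^\circ);\mathcal E]=\frac1{\vol(B_\delta)}\int_U\EE[F(z);\ \mathcal E,\ |z-\hat z|\le\delta]\,dz .
\end{equation}

\begin{prop}\label{p:geom}
Under the assumptions of Theorem \ref{t:main}, there is a universal $C_1$ such that the following holds with probability at least $1-3e^{-t}$. The event $\mathcal E$ occurs, $|\hat z|\le C_1(\ep_0\sqrt{nt}+T)$, and for all $w$ and all $g\in\partial f(w)$,
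\begin{align}
|g|&\ge\tfrac1{64}\min\{|w-\hat z|,\rho/2\}-C_1T,\label{e:low}\\
\|g\|_K&\le C_1T\qquad\text{if }|w-z^\circ|\le\delta.\label{e:up}
\end{align}
\end{prop}
\begin{proof}
\emph{Step 1: a measure of local irregularity.} Let $\mathcal M$ be a $2\delta$-net of $\{\|v\|_*\le4\delta\}$ in the norm $\|\cdot\|_*$, with at most $5^d$ points. Its convex hull contains $\{\|v\|_*\le2\delta\}$, and its points satisfy $|v|\le4\gamma\delta\le\rho/2$. Let $\mathcal N$ be a maximal $\delta/2$-separated subset of $B_{\rho/4}\setminus\{0\}$ in the Euclidean norm. For $z\in U$, let $Y^*(z)\ge0$ be the largest of the unit sums
\[
\frac{A(z,v)}{8\delta}\quad(v\in\mathcal M),\qquad\frac{|v|}{16}-\frac{A(z,v)}{2|v|}\quad(v\in\mathcal N).
\]
A unit sum $Y$ with nonnegative terms satisfies $\EE e^Y\le e^{2\EE Y}$ and $\EE e^{-Y}\le e^{-\EE Y/2}$. To see this, subtract from each term its essential infimum, and use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$. By \eqref{e:mean}, a variable $Y$ in the first family has $\EE e^Y\le e^{2d}$, and one in the second has $\EE e^Y\le e^{-|v|/16}$. Comparing the sum over $\mathcal N$ with an integral, the square roots of these bounds add up to at most
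\[
5^de^d+\frac{e^{\delta/128}\,32^dv_d}{\vol(B_{\delta/4})}\le\kappa^{Cd}.
\]
We bound $e^{Y^*/2}$ by the sum of $e^{Y/2}$ over both families. Jensen's inequality gives the first of the following bounds, and Lemmas \ref{l:tilt} and \ref{l:mass} give the second:
\begin{equation}\label{e:Y}
\EE e^{Y^*(0)/2}\le\kappa^{Cd},\qquad\int_U\EE e^{Y^*(z)/2-|G(z)|/32}\,dz\le\kappa^{Cd}v_d .
\end{equation}

\emph{Step 2: deterministic consequences.} Let $f$ be differentiable at $z\in U$, and write $Y^*=Y^*(z)$. By convexity, $A(z,v)\le8\delta Y^*$ whenever $\|v\|_*\le2\delta$. Maximizing \eqref{e:conv} over $\|y\|_*\le\delta$ gives
\begin{equation}\label{e:osc}
\|g-G(z)\|_K\le8Y^*\qquad\text{for }|w-z|\le\delta,\ g\in\partial f(w).
\end{equation}
We also claim that for every $w$, with $s=|w-z|$,
\begin{equation}\label{e:grow}
A(z,w-z)\ge s\left[\tfrac1{64}\min\{s,\rho/2\}-8Y^*-d\right].
\end{equation}
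For $s<2\delta$ the right side is at most zero. For $2\delta\le s\le\rho/2$, choose $v\in\mathcal N$ within $\delta/2$ of $(w-z)/2$. Then $s/4\le|v|\le s$, and $y=2v-(w-z)$ has $|y|\le\delta$. By convexity,
\[
A(z,w-z)\ge2A(z,v)-A(z,y)\ge|v|^2/4-4|v|Y^*-8\delta Y^*\ge s^2/64-8sY^*.
\]
The case $s>\rho/2$ follows because $A(z,su)/s$ is nondecreasing in $s$.

\emph{Step 3: localization.} We have $\EE|G(0)|\le\ep_0\sqrt n$, and one record changes $|G(0)|$ by at most $\ep_0$. By the bounded differences inequality, $|G(0)|\le2\ep_0\sqrt{nt}$ with probability at least $1-e^{-t}$. By \eqref{e:Y}, $Y^*(0)\le CT$ with probability at least $1-e^{-t}$. When both hold, the number $s_0=64\{|G(0)|+8Y^*(0)+d\}$ is at most $C(\ep_0\sqrt{nt}+T)$, which is less than $\rho/8$ by \eqref{e:n}. Then \eqref{e:grow} at $z=0$ shows that $f(w)>f(0)$ for $|w|>s_0$. So $\mathcal E$ occurs and $|\hat z|\le s_0$.

\emph{Step 4: transfer to the minimizer.} If $|z-\hat z|\le\delta$, then \eqref{e:osc} with $0\in\partial f(\hat z)$ gives $|G(z)|\le8Y^*(z)$. Hence $Y^*(z)/4\le Y^*(z)/2-|G(z)|/32$. By \eqref{e:anchor} and \eqref{e:Y},
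\[
\EE[e^{Y^*(z^\circ)/4};\mathcal E]\le\kappa^{Cd}(d/\delta)^d\le\kappa^{(C+2)d}.
\]
So $Y^*(z^\circ)\le CT$ on $\mathcal E$, outside an event of probability $e^{-t}$. Now \eqref{e:up} follows from \eqref{e:osc} at $z^\circ$. Finally, \eqref{e:low} follows from \eqref{e:grow} at $z^\circ$, because $A(z^\circ,w-z^\circ)\le|g-G(z^\circ)|\,|w-z^\circ|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Work on the event of Proposition \ref{p:geom}, and write $\tilde\theta=\theta^*+h\tilde z$. Let $p_h(z)=h^dp_\nu(\theta^*+hz)$ and $p_-=\inf_{B_\rho}p_h$. By (A3), $p_h\le2p_-$ on $B_\rho$, and $p_-\ge\nu(B)/(2\vol B_\rho)$. By \eqref{e:up}, the normalizing constant of $\tilde z$ is at least $p_-\vol(B_\delta)e^{-aC_1T}$.

Let $256C_1T\le s\le\rho/2$. By \eqref{e:low} and $a\ge1/2$, the density of $\tilde z$ at a point $w$ with $|w-\hat z|>s$ is at most
\[
\frac{p_h(w)}{p_-\vol(B_\delta)}\exp\big(-\min\{|w-\hat z|,\rho/2\}/256\big).
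\]
We integrate separately over $|w-\hat z|\le\rho/2$ and its complement to get
\begin{equation}\label{e:tail}
\PP(|\tilde z-\hat z|>s\mid D)\le\frac2{\vol(B_\delta)}\int_{|y|>s}e^{-|y|/256}\,dy+\frac{2(\rho/\delta)^d}{\nu(B)}e^{-\rho/512}.
\end{equation}
Since $(\rho/d)^d\le C^de^{\rho/1024}$, the right side is at most $\kappa^{Cd}\{e^{-s/512}+e^{-\rho/1024}/\nu(B)\}$. By \eqref{e:n}, it is at most $e^{-t}$ when $s$ is a large enough universal multiple of $T$. By \eqref{e:low} with $g=0$, every other minimizer lies within $64C_1T$ of $\hat z$. Multiplying by $h$ completes the proof.
\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Proposition \ref{p:sharp}]
Write $d=2k$ and $z=(z_1,z_2)\in\RR^k\times\RR^k$. For $M\ge200$ and $s>0$, let $\psi$ be the Huber function with $\nabla\psi(z_1)=z_1\min\{M,s/|z_1|\}$. With $\sigma=\Delta/(n\ep)$ and $|x|\le\Delta/2$, put
\[
F(z)=\psi(z_1)+\tfrac12|z_1|^2+\tfrac12|z_1+z_2|^2,\qquad\ell(\theta;x)=\sigma^2F(\theta/\sigma)-\langle x,\theta\rangle.
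\]
Let every record equal zero, and let $\nu$ be uniform on a centered ball of radius at least $\sigma s$. The Hessian of the quadratic part has eigenvalues in $[1/3,3]$. So we may take $\alpha=1/3$ and $\beta=M+3$, which gives $\kappa=6(M+3)$ and $h=3\sigma$. We have $\hat\theta=0$, and $\tilde\theta/\sigma$ has density proportional to $e^{-|\nabla F|/2}$.

Let $V_0$ be the volume of $\{|z_1|,|z_2|\le s/100\}$. In $B_{s/100}$, either $|z_1|\le s/M$ or $|\nabla F|\ge0.97s$. So this ball has unnormalized mass at most
\[
V_0\{(100/M)^k+e^{-0.97s/2}\}.
\]
Now write $u=z_1/|z_1|$ and consider the set where $s/200\le|z_1|\le s/100$ and $|z_2+su/2|\le s/100$. It lies in $B_s\setminus B_{s/100}$ and has volume at least $V_0/2$. On it, $\nabla F$ is within $3\sqrt2s/100$ of $(su/2,-su/2)$, so $|\nabla F|\le0.75s$. Its mass is thus at least $V_0e^{-0.75s/2}/2$.

Take $s=d\log M$. The ratio of the first mass to the second is at most $2\{(100M^{-1/4})^k+M^{-0.22k}\}$, which is below one for large $M$. This proves the first claim. For the second, take $M=\infty$ and $s=1/\sigma$, with $\nu$ uniform on $B_1$. Then $\psi(z_1)=s|z_1|$, the loss does not depend on $n$, and the same estimates give $\PP(|\tilde\theta|\le1/100)\le2e^{-0.11s}\to0$.
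\end{proof}

\subsection{The $K$-Norm Limit}

We need a standard consequence of monotonicity.

\begin{lem}\label{l:mono}
Let $\phi_n$ be convex functions whose domains eventually contain any given ball, and let $H'$ be a matrix. Suppose that at each $v$ in a dense set, some subgradient of $\phi_n$ converges to $H'v$. Then all subgradients at $v$ converge to $H'v$, uniformly for $v$ in bounded sets.
\end{lem}
\begin{proof}
Let $w_n$ be bounded and $g_n\in\partial\phi_n(w_n)$. Apply monotonicity of $\partial\phi_n$ against finitely many points of the dense set whose convex hull contains a larger ball. This shows that $g_n$ is bounded. Any limit point $(w,g)$ satisfies $\langle g-H'v,w-v\rangle\ge0$ for all $v$. Letting $v\to w$ along each direction gives $g=H'w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:limit}]
In both cases $h\to0$ and $a$ is eventually constant. Condition \eqref{e:n} holds eventually for each fixed $t$. By Proposition \ref{p:geom}, $\PP(\mathcal E)\to1$ and $G(z^\circ)=O_p(1)$. Moreover, if $r_n\to0$ slowly enough, then $z^\circ$ lies in $U^{(n)}=B_{r_n/h}$ with probability tending to one.

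Fix $v$ and put $H'=H/\alpha$. By (A4), $m(z+v)-m(z)\to H'v$ uniformly on $U^{(n)}$. Also
\[
\sigma_n^2=\sup_{z\in U^{(n)}}\operatorname{tr}\Cov\{G(z+v)-G(z)\}\to0,
\]
by Lemma \ref{l:inc} in case (a) and by assumption in case (b). Fix $\eta,M>0$. Let $\mathcal F_z$ be the event that $|G(z)|\le M$ and that $G(z+v)-G(z)$ is more than $\eta$ from its mean. Below, $C'$ depends only on $d,\eta$ and $M$.

For $z\in U^{(n)}$ we split the sample by the rounding argument of \citet{Barany1981}. Let $V_i=\Cov\nabla f_i(z)\preceq I$. An extreme point of $\{c\in[0,1]^n:\sum_ic_iV_i=V(z)/2\}$ has at most $d^2$ fractional coordinates. So the indices with $c_i=1$, and the remaining indices, form two groups whose covariance sums both dominate $V(z)/2-d^2I$.

On $\mathcal F_z$, the centered increment from one of the groups exceeds $\eta/2$ in norm. Apply Chebyshev's inequality to that group and, conditionally on it, Lemma \ref{l:ball} to the other. This gives $\PP(\mathcal F_z)\le C'\sigma_n^2/\det S(z)$. Lemma \ref{l:tilt} with $Y=0$ gives $\PP(\mathcal F_z)\le C'e^{-\chi(z)/64}/\det S(z)$. Taking the geometric mean and using Lemma \ref{l:mass},
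\[
\int_{U^{(n)}}\PP(\mathcal F_z)\,dz=O(\sigma_n)\to0.
\]
Since $M$ and $\eta$ are arbitrary, \eqref{e:anchor} shows that $G(z^\circ+v)-G(z^\circ)\to H'v$ in probability.

Pass to subsequences along which this holds almost surely for all rational $v$. By Lemma \ref{l:mono}, it then holds for all subgradients, uniformly for bounded $v$. Taking $v=\hat z-z^\circ$ and the subgradient zero gives $G(z^\circ)=H'(z^\circ-\hat z)+o_p(1)$. Hence, for every $R$,
\[
\sup_{|v|\le R}\ \sup_{g\in\partial f(\hat z+v)}|g-H'v|\to0\quad\text{in probability.}
\]
The density $p_\nu$ is continuous and positive at $\theta_0$. So, given the data and the event $\tilde z-\hat z\in B_R$, the law of $\tilde z-\hat z$ converges in total variation, in probability, to the law proportional to $e^{-a\|H'v\|_K}$ on $B_R$. By Theorem \ref{t:main}, $\tilde z-\hat z$ is tight, so we may let $R\to\infty$. The result follows from $n\ep(\tilde\theta-\hat\theta)=(2a\Delta/\alpha)(\tilde z-\hat z)$.
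\end{proof}

\section{Quantile Regression}

\begin{proof}[Proof of Theorem \ref{t:qr}]
Constants may now depend on the model and on $\ep$. After a linear change of coordinates, $\Gamma=\mathbb Z^l\times\RR^{d-l}$ for some $l$. Thus $\mu_s(B_R)\le C(1+R)^d$ for all $s$, and $\inf_s\mu_s(B_{R_0})>0$ for some $R_0$. The vector
\[
N(z)=\sum_jx_j\big(\ind\{u_j\le x_j^\top z\}-\ind\{u_j\le0\}\big)\in\Gamma
\]
is a subgradient of $\Phi_0$ at $z$. On $B_R$, the function $\Phi_w$ depends only on $w$ and on the points in the \emph{window} $|u|\le C_XR$. Their number $k_R$ is Poisson with mean $O(R)$.

\emph{Step 1: the limit object.} For fixed $z$, the process $R\mapsto N(Rz)$ is compound Poisson with mean $RHz$. The strong law at rational $z$ and Lemma \ref{l:mono} give, almost surely,
\begin{equation}\label{e:lln}
\sup_{g\in\partial\Phi_0(z)}|g-Hz|=o(|z|)\quad\text{as }|z|\to\infty .
\end{equation}
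So $\zeta_w$ and $q_w$ are well defined, and $\zeta_w=-H^{-1}w+o(|w|)$ as $|w|\to\infty$.

The function $\Phi_w(z_0+\cdot)-\Phi_w(z_0)$ has the form \eqref{e:Phi}, with slope $w+N(z_0)$ and points $(u_j-x_j^\top z_0,x_j)$. Because $N(z_0)\in\Gamma$, this transformation preserves the product of $\mu_s$ and the law of $\Pi$. Hence the measure $\int\PP(\zeta_w\in\cdot)\,\mu_s(dw)$ is translation invariant.

If $\zeta_w\in B_R$, then $|w|\le C_Xk_R$. So $R^{-d}\mu_s\{w:\zeta_w\in B_R\}$ is bounded in $L^2$ for $R\ge1$, and it converges almost surely to $\det H\,\vol(B_1)$. The invariant measure is therefore $\det H$ times Lebesgue measure, and $Q_s$ has mass one. The transformation leaves $q_w$ unchanged, so the measure remains invariant when restricted to $\{q_w\in\mathcal A\}$. Thus $Q_s$ does not depend on $J$.

\emph{Step 2: a local limit theorem.} Fix $R$ and $t\in\RR^d$, and let $\theta_t=\theta^*+t/\sqrt n$. The function $z\mapsto n\{\ell_n(\theta_t+z/n)-\ell_n(\theta_t)\}$ has exactly the form \eqref{e:Phi}, with
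\[
w=w_{n,t}=\nabla\ell_n(\theta_t),\qquad\Pi_{n,t}=\{(n(y_i-x_i^\top\theta_t),x_i)\}_{i\le n}.
\]
Let $F(w,\Pi)$ be bounded and measurable, vanish for $|w|>R$, and depend on $\Pi$ only through the window. Suppose that, for each configuration, it is a uniform limit in $w$ of linear combinations of indicators of bounded convex sets. With $\varphi$ the $N(0,\Cov\xi)$ density, we claim that
\begin{equation}\label{e:llt}
n^{d/2}\EE F(w_{n,t},\Pi_{n,t})-\varphi(Ht)\int\EE F(w,\Pi)\,\mu_{n\xi_0}(dw)\to0,
\end{equation}
and that the left side is bounded uniformly in large $n$ and bounded $t$. Note that $\Cov\xi=\tau(1-\tau)\EE xx^\top$ is nonsingular.

Condition on a fixed configuration of $k$ points in the window. The other $n-k$ summands of $w_{n,t}$ are then iid and lie in the support of $\xi$. Their law converges to that of $\xi$ in total variation. Their mean is $Ht/\sqrt n+o(n^{-1/2})$, since conditioning changes it by $O(1/n)$. Choose bounded representatives $s_n\in n\xi_0+\Gamma$, and let $\Lambda_n$ be $n^{d/2}$ times the conditional law of $w_{n,t}-s_n\in\Gamma$.

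We use the Fourier method for local limit theorems \citep[cf.][]{Stone1965}, in coordinates where $\Gamma=\mathbb Z^l\times\RR^{d-l}$. By the definition of $\Gamma$, the characteristic function of $\xi$ has modulus less than one on $([-\pi,\pi]^l\times\RR^{d-l})\setminus\{0\}$. The characteristic functions of the summands converge to it uniformly, and near zero their moduli are at most $e^{-c|\omega|^2}$. Let $\psi$ be a continuous integrable function on $\Gamma$ with compactly supported Fourier transform. Fourier inversion, the substitution $\omega=\omega'/\sqrt n$, and dominated convergence give
\[
\int\psi\,d\Lambda_n\to\varphi(Ht)\int\psi\,d\mu_0 .
\]
Apply this to one strictly positive such $\psi$, multiplied by arbitrary characters. L\'evy's continuity theorem then shows that $\Lambda_n\to\varphi(Ht)\mu_0$ vaguely.

Weak convergence to an absolutely continuous law on a Euclidean space is uniform over convex sets \citep{Rao1962}. We apply this on each of the finitely many components of $\Gamma$ that meet a large ball. Since $s_n$ is bounded, we obtain
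\[
\int F(w+s_n,\cdot)\,\Lambda_n(dw)-\varphi(Ht)\int F(w+s_n,\cdot)\,\mu_0(dw)\to0
\]
for each fixed configuration.

It remains to average over configurations. In the window, $\Pi_{n,t}$ is a binomial process with intensity $p(x^\top t/\sqrt n+u/n\mid x)\,du\,P_X(dx)$. This intensity converges in $L^1$, so the process converges to $\Pi$ in total variation there. By Lemma \ref{l:ball}, the conditional probability of $|w_{n,t}|\le R$ is at most $Cn^{-d/2}$ whenever $k\le n/2$. Also $\PP(k>n/2)=o(n^{-d/2})$. Both bounds are uniform for bounded $t$, and bounded convergence proves the claim.

\emph{Step 3: proof of (i).} Take $J=B_{\delta'}$, where $\delta'=nh\delta$ does not depend on $n$. Let $\mathcal G_R$ be the event that $|w|\le R$, the minimizers of $\Phi_w$ exist and lie in $B_{R/2}$, and $\zeta_w\in J$. Let $q_w^R$ be the probability density on $B_{R/2}$ proportional to $\exp\{-\lambda\|\nabla\Phi_w(\zeta_w+v)\|_K\}$, and put $F_R=\ind_{\mathcal G_R}\Psi(q_w^R)$.

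By convexity, $F_R$ depends only on $w$ and the window. For a finite configuration, $\Phi_0$ is polyhedral, so only finitely many sets occur as the set of minimizers of $\Phi_w$. The slopes $w$ that produce a given nonempty set form a convex set. On it $\zeta_w$ is constant and $\Psi(q_w^R)$ is uniformly continuous. Approximating by step functions on small cubes, we see that \eqref{e:llt} applies to $F_R$.

Let $t^\circ=\sqrt nhz^\circ$. By Proposition \ref{p:geom}, the quantities $t^\circ$, $w_{n,t^\circ}$, and $n$ times the diameter of the set of minimizers of $\ell_n$ are all $O_p(1)$. By Theorem \ref{t:main}, so is $Z_n$. Using the continuity of $p_\nu$, it follows that
\[
\lim_{R\to\infty}\limsup_n\Big|\EE\Psi(\hat q_n)-\EE\big[F_R(w_{n,t^\circ},\Pi_{n,t^\circ});\ \mathcal E,\ |t^\circ|\le R\big]\Big|=0 .
\]
For $|t|\le R$ and large $n$, the event $\mathcal G_R$ at $\theta_t$ implies both $\mathcal E$ and $n(\hat\theta-\theta_t)\in J$. So by \eqref{e:anchor} and \eqref{e:llt}, the second expectation equals
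\[
\frac1{\vol(J)}\int_{B_R}n^{d/2}\EE F_R(w_{n,t},\Pi_{n,t})\,dt=\frac{\int_{B_R}\varphi(Ht)\,dt}{\vol(J)}\int\EE F_R(w,\Pi)\,\mu_{n\xi_0}(dw)+o(1).
\]
Now let $R\to\infty$. The integral of $\varphi(Ht)$ tends to $1/\det H$. For almost every $\Pi$, the condition $\zeta_w\in J$ forces $|w|\le C_Xk_{\delta'}$, and so \eqref{e:lln} gives $F_R\to\ind\{\zeta_w\in J\}\Psi(q_w)$ uniformly in $w$. The set of such $w$ has $\mu_s$-measure at most $C(1+k_{\delta'})^d$, which is integrable. By dominated convergence, the integrals against $\mu_s$ converge uniformly in $s$. This proves (i).

\emph{Step 4: proof of (ii).} Let $\Psi(q)=\int_{\|Hv\|_K>R}q(v)\,dv$. By (i), it suffices to bound $\int\Psi\,dQ_s$ from below, uniformly in $s$. Choose $z_R$ with $\|Hz_R\|_K=R+\sqrt R$, and choose $C_2$ so that $C_X(|z_R|+1)\le C_2R$ for $R\ge1$. The strip $|u|\le C_2R$ contains a Poisson number $k$ of points, with mean $C_3R$ for some constant $C_3$.

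Fix $\eta'\in(0,1/2)$ with $2C_3\eta'\le\lambda/4$. Let $\PP'$ be the law obtained by multiplying the intensity by $1-\eta'$ in the strip. Under $\PP'$ we can couple $\Pi$ with a process $\Pi'\subset\Pi$ whose intensity is reduced by this factor everywhere, so that the two agree in the strip. The law of $\Pi'$ does not depend on $R$, and $\Pi'$ satisfies \eqref{e:lln} with $(1-\eta')H$ in place of $H$. Moreover $\|N(z)\|_K\ge\langle N(z),z\rangle/|z|$, and the right side can only increase when points are added.

Hence there is an $M$ such that, for every large $R$, the following holds for all $|w|\le R_0$ with $\PP'$-probability at least $3/4$:
\[
\zeta_w\in B_M,\qquad\int e^{-\lambda\|w+N(z)\|_K}\,dz\le M,\qquad\sup_{z\in z_R+B_1}\|w+N(z)\|_K\le(1-\eta'/2)R.
\]
On this event, $\Psi(q_w)\ge\vol(B_1)M^{-1}e^{-(1-\eta'/2)\lambda R}$ for large $R$. With $\PP'$-probability tending to one we also have $k\ge(1-2\eta')C_3R$, in which case
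\[
\frac{d\PP}{d\PP'}=e^{-\eta'C_3R}(1-\eta')^{-k}\ge e^{-2C_3\eta'^2R}\ge e^{-\eta'\lambda R/4}.
\]
Taking $J=B_M$ in the definition of $Q_s$, we get $\int\Psi\,dQ_s\ge ce^{-(1-\eta'/4)\lambda R}$, where $c>0$ depends on neither $s$ nor $R$. This proves (ii) with $\eta=\eta'/8$.
\end{proof}

\end{document}
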